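# Indefinite SVM Is Smooth without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying, Campbell and Girolami [18] proved that the objective function of indefinite SVM has a Lipschitz continuous gradient, and traced this to the strong convexity of the penalty on the proxy kernel. This paper asks whether strong convexity is needed, and shows that orthogonal invariance can take its place. Let the proxy kernel range over the positive semi-definite matrices within distance $\beta$ of the indefinite matrix $K_0$, in *any* unitarily invariant norm, the trace norm included. Then the gradient is Lipschitz continuous with constant $2(\lambda_{\max}(K_0)+\beta)$, and the factor 2 is optimal. For an arbitrary invariant convex penalty, all non-smoothness is carried by one scalar, the length of the weight vector. For a squared-norm penalty this gives a Hölder continuous gradient with exponent $1/3$, which is also optimal. As an application, we obtain the convergence rate $\mathcal O(1/k^2)$ for kernel learning problems on which general saddle-point methods guarantee $\mathcal O(1/k)$.

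## 1 Introduction

Training a Support Vector Machine (SVM) is a convex problem when the similarities between the samples form a positive semi-definite (PSD) matrix. Many useful similarities, such as sequence alignment scores, do not. One remedy is to modify the spectrum before training, by clipping, flipping or shifting it [4, 17]. Another is to work in a Kreĭn space [15].

Luss and d'Aspremont [10] instead learn a PSD proxy $K$ for the indefinite matrix $K_0$ together with the classifier, in the spirit of [7]. They start from a constraint on $\|K-K_0\|_F$ and replace it by the penalty $\rho\|K-K_0\|_F^2$. Chen and Ye [3] gave a semi-infinite reformulation. Ying, Campbell and Girolami [18] then found that the function left after eliminating $K$ has a Lipschitz continuous gradient, so that Nesterov's method applies directly. Their explanation is that the penalty is strongly convex, which makes the optimal proxy unique and Lipschitz continuous in the dual variable.

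In this paper we ask what remains when this mechanism is removed. For example, one may keep the hard constraint and measure $K-K_0$ in the trace norm, to encourage a repair of low rank. The objective function is then a minimum of infinitely many quadratics with no regularizing term, and one would expect it to have kinks. For the entrywise $\ell_1$ norm it does.

We show that the objective function is smooth whenever the constraint on $K-K_0$ is compact, convex and orthogonally invariant. The Lipschitz constant is at most twice the largest eigenvalue of the shifted kernel $K_0+\beta I$. It has no further dependence on the norm, the sample size or the trade-off parameter, and strict feasibility is not required. The main idea is to follow only the rank-one part $zz^\top$ of the proxy that the classifier uses. Sums of leading eigenvalues are curved as functions of $z$, and one choice of curve exploits this for all such sums at once.

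Section 2 sets up the problem. Section 3 proves the smoothness theorem and its extension to arbitrary invariant penalties. Section 4 derives the algorithmic consequences and compares them with earlier work. Section 5 gives examples showing that the results are sharp.

## 2 Indefinite SVM with Invariant Penalties

Let $\mathcal S^n$ denote the symmetric $n\times n$ matrices. For $A\in\mathcal S^n$, write $\lambda(A)$ for its eigenvalues in decreasing order, $\kappa_j(A)$ for the sum of the $j$ largest, and $A=A_+-A_-$ for its decomposition into positive and negative parts. Matrices carry the inner product $\langle A,B\rangle=\mathbf{Tr}(A^\top B)$, and $\|\cdot\|$ is the Euclidean norm of a vector. A unitarily invariant norm $N$ is always scaled so that $N(\mathrm{diag}(1,0,\dots,0))=1$. It then dominates the spectral norm.

Let $\mathbf y\in\{\pm1\}^n$ be the labels, $Y=\mathrm{diag}(\mathbf y)$, $e$ the vector of ones and $C>0$ the trade-off parameter. Put $\mathcal Q_1=\{\alpha:\alpha^\top\mathbf y=0,\ 0\le\alpha\le C\}$. We study

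$$\min_{K\succeq0}\ \omega(K)+R(K-K_0),\qquad \omega(K)=\max_{\alpha\in\mathcal Q_1}\ \alpha^\top e-\tfrac12\alpha^\top YKY\alpha. \tag{1}$$

Here $R:\mathcal S^n\to\mathbb R\cup\{+\infty\}$ is an *invariant penalty*: it is closed and convex, $R(Q\Delta Q^\top)=R(\Delta)$ for every orthogonal $Q$, and $R(K-K_0)$ is finite for some $K\succeq0$. The choice in [10, 18] is $R=\rho\|\cdot\|_F^2$.

In the *constrained case*, $R$ is zero on a compact convex invariant set $\mathcal B$ and infinite elsewhere. We then call $K$ *admissible* if $K\succeq0$ and $K-K_0\in\mathcal B$. The admissible set itself is generally not invariant, because $\mathcal B$ is translated by $K_0$ and the PSD cone is not.

For $U\in\mathbb R^{n\times r}$ define the convex function

$$g(U)=\sup_{K\succeq0}\ \tfrac12\langle UU^\top,K\rangle-R(K-K_0). \tag{2}$$

We say that $K$ is *optimal for* $U$ if it attains the supremum. In that case $KU$ is a subgradient of $g$ at $U$. Exchanging the minimum and maximum in (1) leads to maximizing over $\mathcal Q_1$ the *objective function*

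$$f(\alpha)=\alpha^\top e-g(Y\alpha). \tag{3}$$

Thus binary classification is the case $r=1$. Larger $r$ arises when $r$ classifiers share one proxy kernel.

Throughout, we use

$$P=\lambda_{\max}(K_0)I-K_0\succeq0,\qquad \ell(K)=\lambda_{\max}(P+K)=\lambda_{\max}(K_0)+\lambda_{\max}(K-K_0).$$

Note that $\lambda_{\max}(K)\le\ell(K)$. The next lemma extracts the part of $K$ that acts on $U$. The dagger denotes the pseudo-inverse.

**Lemma 1.** *Let $K\succeq0$, $S=(U^\top KU)^{1/2}$ and $Z=KUS^\dagger$. Then $Z^\top U=S$, $ZS=KU$ and $ZZ^\top\preceq K$. In particular, $Z$ has spectral norm at most $\sqrt{\ell(K)}$.*

*Proof.* We have $Z^\top U=S^\dagger S^2=S$. The null space of $S$ is that of $K^{1/2}U$, so $KUS^\dagger S=KU$. Finally, $ZZ^\top=K^{1/2}\Pi K^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $K^{1/2}U$. $\square$

When $r=1$ we write $u,s,z$ for $U,S,Z$. For $u=Y\alpha$, the number $s$ is the length of the SVM weight vector in the feature space of $K$.

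## 3 Smoothness of the Objective Function

We begin with an inequality for eigenvalue sums. Given $L>0$ and $T,X\in\mathbb R^{n\times r}$, set

$$\Phi_T(X)=X-T+\frac1{2L}\,T(X-T)^\top(X-T).$$

**Lemma 2.** *Suppose that $\lambda_{\max}(P+TT^\top)\le L$. For each $j\le n$ there is a matrix $G_j$ such that, for all $X$,*

$$\kappa_j(P+XX^\top)\ \ge\ \kappa_j(P+TT^\top)+2\langle G_j,\Phi_T(X)\rangle. \tag{4}$$

*Proof.* Let $M=[P^{1/2},\,T]$, $M'=[P^{1/2},\,X]$ and $H=X-T$. Let $\Sigma$ be the diagonal matrix of the $j$ largest singular values of $M$. Let the orthonormal columns of $E$ and $V$ be corresponding left and right singular vectors, so that $MV=E\Sigma$ and $M^\top E=V\Sigma$. Denote the last $r$ rows of $V$ by $V_2$. Then

$$T^\top E=V_2\Sigma,\qquad M'V=E\Sigma+HV_2.$$

The matrices $M'M'^\top=P+XX^\top$ and $M'^\top M'$ have the same non-zero eigenvalues. Ky Fan's maximum principle, applied to the second of them, gives

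$$\kappa_j(P+XX^\top)\ge\|M'V\|_F^2=\mathbf{Tr}(\Sigma^2)+2\,\mathbf{Tr}(E^\top HV_2\Sigma)+\|HV_2\|_F^2.$$

Take $G_j=EE^\top T$. The first term on the right is $\kappa_j(P+TT^\top)$ and the second is $2\langle G_j,H\rangle$. Since $\Sigma^2\preceq LI$, the third satisfies

$$L\|HV_2\|_F^2\ge\|HV_2\Sigma\|_F^2=\|HT^\top E\|_F^2=\langle G_j,TH^\top H\rangle.$$

This proves (4). $\square$

The useful feature of (4) is that $\Phi_T$ does not depend on $j$. We can therefore cancel the last term for all $j$ simultaneously. This yields quadratic growth for a penalty that need have no curvature of its own.

**Lemma 3.** *Let $R$ be an invariant penalty, let $K$ be optimal for $U$, and let $S,Z$ be as in Lemma 1. Suppose that $L>0$ and $L\ge\ell(K)$. Then, whenever $X\in\mathbb R^{n\times r}$ and $K'\succeq XX^\top$,*

$$R(K'-K_0)-R(K-K_0)\ \ge\ \langle US,X-Z\rangle+\frac1{2L}\|(X-Z)S\|_F^2. \tag{5}$$

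*Proof.* We may assume that $R(K'-K_0)$ is finite and, by continuity in $L$, that $L>\ell(K)$. Consider the equation

$$(1-t)\Phi_T(Z)+t\,\Phi_T(X)=0 \tag{6}$$

in the unknown $T$. It holds at $(t,T)=(0,Z)$, where the derivative of its left side with respect to $T$ is minus the identity. The implicit function theorem gives a solution

$$Z_t=Z+t\,\Phi_Z(X)+\mathcal O(t^2).$$

For small $t>0$ we have $\lambda_{\max}(P+Z_tZ_t^\top)<L$. Apply Lemma 2 with $T=Z_t$ to both $Z$ and $X$, and average with weights $1-t$ and $t$. By (6), for every $j$,

$$\begin{aligned}\kappa_j(P+Z_tZ_t^\top)&\le(1-t)\kappa_j(P+ZZ^\top)+t\,\kappa_j(P+XX^\top)\\&\le(1-t)\kappa_j(P+K)+t\,\kappa_j(P+K').\end{aligned}$$

Thus $a=\lambda(P+Z_tZ_t^\top)$ is weakly majorized by $b=(1-t)\lambda(P+K)+t\lambda(P+K')$. A standard characterization of weak majorization [2, Chapter II] provides a vector $c\ge a$ that is a convex combination of permutations of $b$.

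Write $P+Z_tZ_t^\top=Q\,\mathrm{diag}(a)Q^\top$ with $Q$ orthogonal, and define $K_t=Q\,\mathrm{diag}(c)Q^\top-P$. Then

$$K_t\succeq Z_tZ_t^\top\succeq0,\qquad K_t-K_0=Q\,\mathrm{diag}\big(c-\lambda_{\max}(K_0)e\big)Q^\top.$$

Invariance and convexity of $R$ give

$$R(K_t-K_0)\le R\big(\mathrm{diag}(b-\lambda_{\max}(K_0)e)\big)\le(1-t)R(K-K_0)+tR(K'-K_0).$$

Since $K$ is optimal for $U$ and $\langle UU^\top,K\rangle=\|Z^\top U\|_F^2$, it follows that

$$\tfrac12\|Z_t^\top U\|_F^2-\tfrac12\|Z^\top U\|_F^2\le\tfrac12\langle UU^\top,K_t-K\rangle\le t\big[R(K'-K_0)-R(K-K_0)\big].$$

Divide by $t$ and let $t\downarrow0$. The left side tends to $\langle US,\Phi_Z(X)\rangle$, which equals the right side of (5) because $U^\top Z=S$. $\square$

We can now prove the main result. When $\mathcal B$ is a ball of a unitarily invariant norm, the number $\beta$ below is its radius.

**Theorem 1.** *In the constrained case, let $\beta=\max_{\Delta\in\mathcal B}\lambda_{\max}(\Delta)$ and $L=\lambda_{\max}(K_0)+\beta$. Then $f$ is differentiable on $\mathbb R^n$, with $\nabla f(\alpha)=e-YKY\alpha$ for every $K$ that is optimal for $Y\alpha$, and*

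$$\|\nabla f(\alpha)-\nabla f(\alpha')\|\le2L\,\|\alpha-\alpha'\|. \tag{7}$$

*Proof.* Every admissible $K$ has $0\le\lambda_{\max}(K)\le\ell(K)\le L$. If $L=0$, only $K=0$ is admissible and the claim is trivial. Assume $L>0$. Let $K,K'$ be optimal for $u,u'$, and take $s,z$ and $s',z'$ from Lemma 1. We claim that

$$s\|z-z'\|^2\le2L\,u^\top(z-z'). \tag{8}$$

If $s>0$, this is (5) with $X=z'$, divided by $s$. If $s=0$, optimality gives $(u^\top z')^2\le u^\top K'u\le u^\top Ku=0$, and both sides vanish.

Add (8) to the same inequality with the two points exchanged. With $\bar s=(s+s')/2$, the Cauchy–Schwarz inequality yields

$$\bar s\,\|z-z'\|\le L\|u-u'\|.$$

Moreover, $s$ is the maximum of $\|\tilde K^{1/2}u\|$ over admissible $\tilde K$, so $|s-s'|\le\sqrt L\|u-u'\|$. The vector $\bar z=(z+z')/2$ has norm at most $\sqrt L$. Hence

$$\|Ku-K'u'\|=\|\bar s(z-z')+(s-s')\bar z\|\le2L\|u-u'\|.$$

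Finally, the two subgradient inequalities give

$$0\le g(u')-g(u)-\langle Ku,u'-u\rangle\le\langle K'u'-Ku,u'-u\rangle. \tag{9}$$

The right side is $o(\|u'-u\|)$, so $\nabla g(u)=Ku$. The theorem follows from (3), since $Y$ is orthogonal. $\square$

The optimal proxy need not be unique here. For the spectral-norm ball, every admissible $K$ with $(K-K_0)u=\beta u$ is optimal. Theorem 1 shows that the product $Ku$ is nevertheless unique and stable.

For a general invariant penalty, $g$ can have kinks. The next theorem locates them: subgradients are a Lipschitz function of $U$ and the $r\times r$ matrix $S$.

**Theorem 2.** *Let $R$ be any invariant penalty and let $K,K'$ be optimal for $U,U'\in\mathbb R^{n\times r}$. If $L>0$ and $L\ge\max\{\ell(K),\ell(K')\}$, then*

$$\|KU-K'U'\|_F\le L\|U-U'\|_F+2\sqrt L\,\big\|(U^\top KU)^{1/2}-(U'^\top K'U')^{1/2}\big\|_F. \tag{10}$$

*Proof.* Take $S,Z$ and $S',Z'$ from Lemma 1, and denote their averages by $\bar S,\bar Z$. Put

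$$a=\|(Z-Z')\bar S\|_F,\qquad b=\sqrt L\,\|S-S'\|_F,\qquad d=\|U-U'\|_F.$$

Apply (5) at $U$ with $X=Z'$ and at $U'$ with $X=Z$, and add. The penalties cancel. By convexity of the squared norm and the identities $Z^\top U=S$ and $Z'^\top U'=S'$,

$$\frac{a^2}{L}\le\langle US-U'S',Z-Z'\rangle=\|S-S'\|_F^2+\langle U-U',ZS'-Z'S\rangle.$$

Now

$$ZS'-Z'S=(Z-Z')\bar S-\bar Z(S-S'),\qquad KU-K'U'=(Z-Z')\bar S+\bar Z(S-S'),$$

so both matrices have Frobenius norm at most $a+b$. The first bound gives $a^2-b^2\le Ld(a+b)$, and hence $a\le b+Ld$. The second then gives $\|KU-K'U'\|_F\le Ld+2b$. $\square$

**Corollary 1.** *In the constrained case, $\partial g(U)$ has dimension at most $r(r+1)/2-1$, for every $n$.*

*Proof.* By Danskin's formula, $\partial g(U)$ is the convex set $\{KU:K\text{ optimal for }U\}$. By (10) with $U'=U$, the linear map $V\mapsto U^\top V$ is injective on this set. Its values there are symmetric $r\times r$ matrices of trace $2g(U)$. $\square$

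We next return to the penalized formulation of [18], with the Frobenius norm replaced by an arbitrary unitarily invariant norm.

**Theorem 3.** *Let $R=\rho N^2$ with $\rho>0$. Put $\beta=N((K_0)_-)+nC^2/(4\rho)$ and $L=\lambda_{\max}(K_0)+\beta$. Then $f$ is continuously differentiable and, for $\alpha,\alpha'\in\mathcal Q_1$ with $d=\|\alpha-\alpha'\|$,*

$$\|\nabla f(\alpha)-\nabla f(\alpha')\|\le5Ld+\big(32\rho\beta^2L^2d\big)^{1/3}. \tag{11}$$

*Proof.* Optimal kernels exist because $R$ grows quadratically. Let $K$ be optimal for $u$, where $\|u\|^2\le nC^2$, and put $m=N(K-K_0)$. For any $K'\succeq0$ with $m'=N(K'-K_0)$, the penalty at $K+t(K'-K)$ is at most $\rho(m+t(m'-m))^2$. Using optimality and letting $t\downarrow0$, we obtain

$$u^\top(K'-K)u\le4\rho\,m(m'-m). \tag{12}$$

For $K'=(K_0)_+\succeq K_0$, the left side is at least $-m\|u\|^2$. Hence $m\le\beta$ and $\ell(K)\le L$.

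Now let $K'$ be optimal for $u'$, where $\|u'\|^2\le nC^2$. Put $h=u-u'$, $d=\|h\|$ and $D=\|Ku-K'u'\|$. We may assume $D>0$ and $s\ge s'$. Adding (12) to its counterpart at $u'$ gives

$$4\rho(m-m')^2\le\langle K-K',uu^\top-u'u'^\top\rangle=2h^\top(Ku-K'u')-h^\top(K+K')h\le2dD. \tag{13}$$

We also have $s^2=2g(u)+2\rho m^2$ and $g(u)-g(u')\le\langle Ku,h\rangle\le\sqrt L\,sd$. Therefore

$$s^2-s'^2\le2\sqrt L\,sd+4\rho\beta|m-m'|.$$

Divide by $s+s'$, which is at least $D/\sqrt L$, and use (13). This gives

$$s-s'\le2\sqrt L\,d+\sqrt{8\rho\beta^2Ld/D}.$$

Substituting in (10), we find $D\le5Ld+\sqrt{D_0^3/D}$, where $D_0^3=32\rho\beta^2L^2d$. Either $D\le D_0$ or the square root is at most $D_0$. In both cases $D\le5Ld+D_0$. Since $C$ was arbitrary, (9) shows that $g$ is differentiable everywhere with $\nabla g(u)=Ku$, and the theorem follows. $\square$

For the Frobenius norm, the Lipschitz bound of [18] is stronger than (11). For general norms, Example 2 shows that the exponent $1/3$ cannot be raised. So for some norms the hard constraint gives a smoother objective function than the squared penalty.

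## 4 Accelerated Optimization Algorithms

All iteration counts in this section assume that the inner problem (2) is solved exactly.

### 4.1 Nesterov's Method for Invariant Constraints

Theorem 1 allows us to run the scheme of [14] on $f$ itself, as was done in [18] for the Frobenius penalty. Table 1 lists the steps for $L>0$.

| **Nesterov's method with an invariant constraint** |
|---|
| 1. Set $L=\lambda_{\max}(K_0)+\beta$, $\alpha_0=0$ and $k=0$. |
| 2. Find any $K^{(k)}$ optimal for $Y\alpha_k$, and set $p_k=e-YK^{(k)}Y\alpha_k$. |
| 3. Let $\gamma_k$ be the projection of $\alpha_k+p_k/(2L)$ onto $\mathcal Q_1$. |
| 4. Let $\eta_k$ be the projection of $\sum_{i\le k}(i+1)p_i/(4L)$ onto $\mathcal Q_1$. |
| 5. Set $\alpha_{k+1}=(2\eta_k+(k+1)\gamma_k)/(k+3)$, increase $k$ and return to step 2. |

Table 1: Pseudo-code for the constrained case

**Theorem 4.** *The kernel $\widehat K_k=\sum_{i\le k}\frac{2(i+1)}{(k+1)(k+2)}K^{(i)}$ is admissible, and the duality gap satisfies*

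$$0\le\omega(\widehat K_k)-f(\gamma_k)\le\frac{4LnC^2}{(k+1)(k+2)}.$$

*Proof.* Admissibility follows from convexity, and the first inequality is weak duality. For a concave function with $2L$-Lipschitz gradient, [14, Theorem 2] states that, for every $\alpha\in\mathcal Q_1$,

$$\frac{(k+1)(k+2)}4f(\gamma_k)\ge\sum_{i=0}^k\frac{i+1}2\big[f(\alpha_i)+\langle p_i,\alpha-\alpha_i\rangle\big]-L\|\alpha\|^2.$$

The $i$th bracket is the tangent at $\alpha_i$ of the concave quadratic $\alpha^\top e-\frac12\alpha^\top YK^{(i)}Y\alpha$, so it dominates that quadratic. Substitute this, use $\|\alpha\|^2\le nC^2$, and maximize over $\alpha$. $\square$

For the trace norm, step 2 reduces to a scalar search with one eigen-decomposition per trial. Assume that the radius satisfies $\beta>\mathbf{Tr}((K_0)_-)$. Any admissible kernel is optimal for $u=0$, so by homogeneity we may take $\|u\|=1$. For $0\le\theta<1$ put

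$$T_\theta=(I-\theta uu^\top)^{1/2},\qquad\Delta_\theta=T_\theta^{-1}(T_\theta K_0T_\theta)_-\,T_\theta^{-1}.$$

**Lemma 4.** *The function $\mathbf{Tr}(\Delta_\theta)$ is continuous and non-decreasing. If it equals $\beta$ at some $\theta$, then $K_0+\Delta_\theta$ is optimal for $u$. Otherwise $\Delta_\theta$ has a limit point $\Delta_1$ as $\theta\uparrow1$, and $K_0+\Delta_1+(\beta-\mathbf{Tr}(\Delta_1))uu^\top$ is optimal.*

*Proof.* Replacing $\Delta=K-K_0$ by $\Delta_+$ preserves admissibility and does not decrease $u^\top\Delta u$. So we maximize $u^\top\Delta u$ over $\mathcal D=\{\Delta:\Delta\succeq0,\ \Delta\succeq-K_0\}$ subject to $\mathbf{Tr}(\Delta)\le\beta$.

For symmetric $B$, the matrix $B_-$ has the least trace among all $X$ with $X\succeq0$ and $X\succeq-B$, as one sees in an eigenbasis of $B$. Hence $\Delta_\theta$ minimizes

$$\mathbf{Tr}(T_\theta\Delta T_\theta)=\mathbf{Tr}(\Delta)-\theta\,u^\top\Delta u$$

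over $\mathcal D$. For $\theta>0$, any such minimizer with trace $\beta$ is therefore optimal.

Let $\theta<\theta'$ and $q=u^\top(\Delta_{\theta'}-\Delta_\theta)u$. The two minimizing properties give $\theta q\le\mathbf{Tr}(\Delta_{\theta'}-\Delta_\theta)\le\theta'q$. Thus $q\ge0$ and the trace is non-decreasing. It is continuous by its formula, and is below $\beta$ at $\theta=0$. If it never reaches $\beta$, the PSD matrices $\Delta_\theta$ are bounded. A limit point is a minimizer for $\theta=1$, and remains one after a non-negative multiple of $uu^\top$ is added. $\square$

### 4.2 Arbitrary Invariant Penalties

Even when $f$ is not smooth, Theorem 1 applies to every sublevel set of the penalty. This covers, for instance, the unsquared penalty $\rho N$. Suppose that $R$ has bounded sublevel sets and that $t_0=\min_{K\succeq0}R(K-K_0)$ is known. For an increasing function of a unitarily invariant norm, this minimum is attained at $(K_0)_+$.

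**Theorem 5.** *Let $L$ be the constant of Theorem 1 for $\mathcal B=\{R\le t_0+nC\}$. For $0<\varepsilon\le nC$, put $J=\lceil\log_{3/2}(2nC/\varepsilon)\rceil$. An $\varepsilon$-optimal kernel for (1) can be found with $\mathcal O\big(J+J^{3/2}\sqrt{LnC^2/\varepsilon}\big)$ iterations of Table 1, applied to sublevel sets of $R$.*

*Proof.* Let $v(t)=\min\{\omega(K):K\succeq0,\ R(K-K_0)\le t\}$ for $t\ge t_0$. This function is convex and non-increasing, with values in $[0,nC]$. So the optimal value of (1) is the minimum of $\psi(t)=v(t)+t$ on $[t_0,t_0+nC]$. Theorem 4 estimates $\psi(t)$ from above to within $\delta=\varepsilon/(2J+2)$ in $\mathcal O(1+\sqrt{LnC^2/\delta})$ iterations.

Run $J$ rounds of ternary search. In each round, estimate $\psi$ at the two trisection points and discard the outer third next to the point $t$ with the larger estimate. By convexity, $\psi\ge\psi(t)-\delta$ on the discarded third. Each round therefore raises the minimum over the remaining interval by at most $\delta$.

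The final interval has length at most $\varepsilon/2$. Since $v$ is non-increasing, the value of $\psi$ at its right endpoint is within $J\delta+\varepsilon/2$ of the optimum. One more run at that endpoint, to accuracy $\delta$, returns the required kernel. $\square$

### 4.3 Related Work and Comparison of Rates

The closest result is Theorem 2 of [18], which gives the constant $\lambda_{\max}(K_0)+nC^2/\rho$ for the squared Frobenius penalty. Liu et al. [8] obtained a Lipschitz gradient for a related model with a trace-norm term, but their model keeps a squared Frobenius term as well. Strong convexity is also available for squared Schatten $p$-norms with $1<p\le2$ [1, 6]. Its modulus is proportional to $p-1$, so it gives nothing for the trace norm.

General saddle-point methods achieve the rate $\mathcal O(1/k)$ [5, 12], which cannot be improved on the whole class of convex-concave problems [16]. The method of Hamedani and Aybat [5], which they apply to kernel matrix learning, reaches $\mathcal O(1/k^2)$ when one side is strongly convex. In Theorem 4 neither side need be: the saddle function is linear in $K$, and admissible kernels may be singular. Applied directly to (1), those methods project onto the admissible set in each iteration, while Table 1 maximizes a linear function over it.

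Several ingredients of our proofs are classical. Ky Fan's principle and the passage from eigenvalue sums to invariant convex functions can be found in [2]. Inequality (8) is a form of strong convexity for the set of vectors $x$ with $xx^\top\preceq K$ for some admissible $K$. The link between curvature of a set and curvature of its squared gauge, which lies behind the step from (8) to (7), is developed by Molinaro [11] and by Liu and Grimmer [9]. To our knowledge, the fact that invariance alone supplies this curvature is new, as are its consequences in Theorems 1–3.

## 5 Extremal Examples

We test the limits of the analysis on exact examples. Below, $\sigma_1\ge\sigma_2$ denote the two largest singular values.

**Example 1 (the factor 2 in Theorem 1 is optimal).** Fix $0<w<1$. Take $K_0=\mathrm{diag}(0,-1)$, $N=\sigma_1+w\sigma_2$ and $\mathcal B=\{N\le1+w\}$, so that $L=1+w$. Since $-K_0\succeq0$ and $N$ is monotone on the PSD cone, Lemma 1 shows that $s(u)=\sqrt{2g(u)}$ is the support function of

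$$\mathcal Z=\{x:N(xx^\top-K_0)\le1+w\}.$$

The eigenvalues of $xx^\top-K_0$ have sum $1+\|x\|^2$ and squared difference $(1-\|x\|^2)^2+4x_2^2$. It follows that

$$\mathcal Z=\{x:\|x\|^2+2a|x_2|\le1\},\qquad a=\frac{1-w}{2\sqrt w}.$$

This is the intersection of two discs with centres $(0,\pm a)$ and radius $b=(1+w)/(2\sqrt w)$. Thus $s(u)=b\|u\|-au_2$ on the cone $u_2>(a/b)\|u\|$.

Let $u$ approach $u_0=(1,a)/b$ inside this cone. The Hessian of $g=s^2/2$ tends to $\xi\xi^\top+\tau\tau^\top$, where $\xi=(1,0)$ and $\tau=(a,-1)/b$ are unit vectors. Its largest eigenvalue is

$$1+\frac ab=\frac{2L}{(1+w)^2}.$$

Letting $w\downarrow0$ rules out every factor below 2.

The same holds for $f$ restricted to $\mathcal Q_1$. For $\mathbf y=(1,1,-1)$, the set $Y\mathcal Q_1$ is a triangle in the plane $e^\perp$. Place the example in this plane, with a positive multiple of $u_0$ inside the triangle, and set $K_0e=0$. Compression to the plane preserves positive semi-definiteness and does not increase $N$, so $g$ is unchanged there.

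**Example 2 (the exponent $1/3$ in Theorem 3 is optimal).** Let $\phi$ be the continuous convex function on $[0,1]$ with $\phi(0)=0$ and slope $\epsilon_j=2^{-j^2}$ on $I_j=[2^{-j},2^{1-j}]$, for $j\ge1$. Then $1+\phi(t)=\sup_j(a_j+\epsilon_jt)$ with $3/4\le a_j\le1$. Since $a_j\ge\epsilon_j$, the formula

$$N=\sup_j\,(a_j\sigma_1+\epsilon_j\sigma_2)$$

defines a unitarily invariant norm. Take $K_0=\mathrm{diag}(0,-1)$, $\rho=1/4$ and $u=(x,0)$ with $x>0$.

Deleting the off-diagonal entries of $K$, and then $K_{22}$, does not increase $N(K-K_0)$. So we may take $K=\mathrm{diag}(t,0)$. The expression in (2) is concave in $t\ge0$ and equals $\frac12x^2t-\frac14(1+\phi(t))^2$ for $t\le1$. Hence $t\in I_j$ is optimal when $x^2=\epsilon_j(1+\phi(t))$, and then $\nabla g(u)=(xt,0)$.

As $t$ crosses $I_j$, the number $x$ increases by at most $\epsilon_j^{3/2}$, while $xt$ increases by at least $2^{-j}\epsilon_j^{1/2}$. The Hölder quotient of exponent $\nu$ is therefore at least $2^{-j}\epsilon_j^{(1-3\nu)/2}$. This is unbounded for every $\nu>1/3$. To realize the example on $\mathcal Q_1$, take $\mathbf y=(1,-1)$ and rotate the first coordinate axis onto the direction $(1,-1)$.

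**Example 3 (invariance and $r=1$ are both needed in Theorem 1).** Let $K_0=0$. Under the entrywise constraint $\sum_{i,j}|K_{ij}|\le1$, we get $g(u)=\frac12\max_iu_i^2$, which is not differentiable. Under the constraint that $K$ has trace norm at most 1, let $U$ have $r$ orthonormal columns. Then $K=UTU^\top$ is optimal for every PSD matrix $T$ of trace 1. So $\partial g(U)$ has dimension exactly $r(r+1)/2-1$, and Corollary 1 is sharp.

## 6 Conclusion

We have shown that indefinite SVM has a smooth objective function under every compact, convex and orthogonally invariant constraint on the kernel repair, with the sharp constant $2(\lambda_{\max}(K_0)+\beta)$. Accelerated rates follow for all such constraints and, up to logarithmic factors, for all invariant penalties with bounded sublevel sets. For squared-norm penalties, the best general Hölder exponent of the gradient is $1/3$. Two questions remain open: which squared norms give a Lipschitz gradient, and whether the low-dimensional non-smoothness in Corollary 1 permits acceleration when several classifiers share a kernel.
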